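# What One Need Not Erase: A Short Proof that Two-Layer Single-Head Transformers Represent Any Conditional $k$-gram

Claude

*Autonomous unpublished manuscript*

## Abstract

Ekbote et al. proved that a transformer with two layers, one head per layer and embedding dimension $6S+3$ represents the conditional $k$-gram model on $S$ symbols, for every $k$. Their construction uses a three-layer MLP to decode the oldest symbol of a context, erase it, and normalize the resulting query and key. We give a short proof in which nothing is decoded or erased. If the oldest symbol is stored as the least significant digit, it is too small to change which context scores highest, and it shifts the scores of all matching positions equally. The query is then a linear function of the first layer's output, and the MLP reduces to one normalization. The construction has dimension $4S+4$ and attains error $\varepsilon$ on inputs $x_{0:T}$ with $\mathcal O(k+\log(T/\varepsilon))$ bits per parameter.

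## 1 Introduction

> *De minimis non curat lex.* ("The law does not concern itself with trifles.")
> — Legal maxim

An induction head predicts the next token by finding earlier occurrences of the current context and copying what followed them [2]. Markov sources turn this form of in-context learning into a precise task. For a source of order $k$, the model should output the empirical distribution of the symbols that followed the last $k$ tokens earlier in the input. This distribution is the conditional $k$-gram.

Two attention layers can compute it if the first has $k$ heads [3], and so can three layers with one head each [4]. Ekbote et al. [1] showed that two layers with one head each are enough. The obstacle is that the second layer needs two different windows from each position $n$: the key should describe $x_{n-1},\dots,x_{n-k}$, and the query should describe $x_n,\dots,x_{n-k+1}$. One head supplies the first window and the residual connection supplies $x_n$, but the query is left with a surplus symbol, $x_{n-k}$. The central step of [1] is a circuit that identifies this symbol and subtracts it. This raises a question:

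> **Does the surplus symbol have to be removed at all?**

It does not, provided that the attention weights decrease with the lag.

> **Main Contributions.**
> 1. We show that a query containing the surplus symbol still selects exactly the matching positions. The same inequality rejects the incomplete contexts at the start of the sequence (Sec. 3).
> 2. We deduce the main theorem of [1], including its parameter and precision bounds, with explicit finite weights and a smaller network (Sec. 4).

**Comparison with the earlier construction.** There are two configurations in [1], the second of which normalizes queries and keys inside the attention layer. Table 1 compares both with ours.

| Construction | MLP sublayers | Dimension | Decodes $x_{n-k}$ | Incomplete contexts |
|---|---|---|---|---|
| [1, App. B.1] | 3 | $6S+3$ | yes | separate flag and score term |
| **Theorem 2** | **1** | $4S+4$ | no | covered by Lemma 1 |
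| [1, App. B.2], query–key normalization | 2 | $6S+3$ | yes | can bias the output |
| **App. A.2**, query–key normalization | **0** | $3S+3$ | no | covered by Lemma 1 |

*Table 1: Two-layer, single-head constructions of the conditional $k$-gram.*

**Notation.** The alphabet is $\mathcal S=\{1,\dots,S\}$ and the input is $x_{0:T}=(x_0,\dots,x_T)$. The standard basis of $\mathbb R^{S+1}$ is $e_0,e_1,\dots,e_S$, so $e_0$ corresponds to no symbol. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathbb I(\cdot)$ for an indicator.

### 1.1 Related Work

The closest work is [1], whose theorem we reprove and whose overall plan we keep. Encoding a window by geometrically weighted one-hot vectors and comparing normalized codes comes from Rajaraman et al. [4]. Svete and Cotterell [5] also store a context as digits using one head, and then decode it to simulate a fixed $n$-gram model. Appending a constant coordinate before normalizing, so that the attention denominator cancels without loss of information, is the *layer-norm hash* of Merrill and Sabharwal [6]. A mismatch gap for its scalar version appears in [7]. Geometrically decaying attention is familiar from ALiBi [8].

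Other constructions obtain the two windows from additional components. Li et al. [9] use separate convolutional filters for keys and queries, while Nichani et al. [3] and D'Angelo et al. [10] use $k$ heads. Our addition is the observation that the query window need not be exact.

## 2 Background

We recall the estimator and the architecture of [1].

### 2.1 The Conditional $k$-gram Model

**Definition 1 (Conditional $k$-gram).** The matching positions at time $n$ form the set
$$\mathcal I_n=\{\,i:\ k\le i\le n,\ \ x_{i-j}=x_{n+1-j}\text{ for }1\le j\le k\,\}.$$
When $\mathcal I_n\neq\emptyset$, the conditional $k$-gram is
$$\widehat\pi_k(s\mid x_{0:n})=\frac1{|\mathcal I_n|}\sum_{i\in\mathcal I_n}\mathbb I(x_i=s).$$

A $k$th-order induction head is a head whose attention singles out $\mathcal I_n$. All our statements hold for individual sequences, so no assumption on the source is needed.

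### 2.2 Transformer Model

**Definition 2 (Single-head transformer).** Position $n$ starts in the state $\mathbf y_n=\mathrm{Emb}(x_n)\in\mathbb R^d$. An attention layer with relative positional encodings $\mathbf p^K_j,\mathbf p^V_j\in\mathbb R^d$ computes
$$\operatorname{att}_{n,i}=\operatorname*{softmax}_{0\le i\le n}\big\langle \mathbf W_K\mathbf y_i+\mathbf p^K_{n-i},\ \mathbf W_Q\mathbf y_n\big\rangle,\qquad 
\mathbf y_n\leftarrow\mathbf y_n+\sum_{i=0}^n\operatorname{att}_{n,i}\big(\mathbf W_V\mathbf y_i+\mathbf p^V_{n-i}\big).$$
It may be followed by MLP sublayers of the form
$$\mathbf y\leftarrow\mathbf y+\mathrm{LN}\big(\mathrm{ReLU}(\mathbf W\mathbf y+\mathbf b)\big),\qquad \mathrm{LN}(\mathbf v)=\mathbf v/\|\mathbf v\|.$$
After the last layer, the prediction is $P_\theta(\cdot\mid x_{0:n})=\mathrm{ReLU}(\mathbf W_o\mathbf y_n+\mathbf b_o)$.

This is the model of [1, Def. 3], with the layer normalization of [1, App. A.1] and the MLP sublayer of [1, App. B.1].

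## 3 Warm Up: Matching with One Symbol Too Many

We first state the result to be reproved.

> **Theorem 1 (Theorem 3 and Remark 2 of [1]).** For every $k$, some two-layer transformer with one head per layer and embedding dimension $6S+3$ represents the conditional $k$-gram. It has $9(6S+3)^2+(6S+3)(2T+2S+9)$ parameters, and $\mathcal O(k+\log T)$ bits per parameter suffice for additive error $\mathcal O(1/T)$.

Here "represents" means "approximates arbitrarily well": the proof in [1] sends the scale of the attention scores to infinity. We use no part of that proof.

Our argument rests on one fact about vectors. For $0\le i\le T+1$, define the *code* of the context preceding position $i$ by
$$\mathbf c_i=e_0+\sum_{j=1}^{\min(i,k)}4^{-j}e_{x_{i-j}}.\tag{1}$$
At time $n\ge k$, the ideal query would be $\mathbf c_{n+1}$. We instead shift $\mathbf c_n$ by one digit and insert $x_n$:
$$\mathbf q_n:=\tfrac14\big(3e_0+e_{x_n}+\mathbf c_n\big)=\mathbf c_{n+1}+r\,e_{x_{n-k}},\qquad r:=4^{-(k+1)}.\tag{2}$$
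The surplus symbol remains, with weight $r$. Since $\sum_{j\ge1}4^{-j}=1/3$, the vectors $\mathbf c_i$ and $\mathbf q_n$ have norms in $[1,4/3]$.

**Lemma 1.** *Let $k\le n\le T$ and $0\le i\le n$. The gap*
$$\big\langle\mathbf q_n,\mathrm{LN}(\mathbf c_{n+1})\big\rangle-\big\langle\mathbf q_n,\mathrm{LN}(\mathbf c_i)\big\rangle$$
*is zero if $i\in\mathcal I_n$, and is at least $r^2$ otherwise.*

*Proof.* For $s\in\mathcal S$, the $j$th base-4 digit of coordinate $s$ of $\mathbf c_i$ is $1$ if $j\le\min(i,k)$ and $x_{i-j}=s$, and is $0$ otherwise. A code therefore determines both the length and the symbols of its context. Hence $\mathbf c_i=\mathbf c_{n+1}$ exactly when $i\in\mathcal I_n$, which gives the first claim.

Suppose that $i\notin\mathcal I_n$. The two codes differ in some coordinate $s\in\mathcal S$, and they differ there by at least $4^{-k}=4r$. Put
$$t=\|\mathbf c_{n+1}\|/\|\mathbf c_i\|,\qquad \Delta=\mathbf c_{n+1}-t\,\mathbf c_i,$$
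so that the gap equals $\langle\mathbf q_n,\Delta\rangle/\|\mathbf c_{n+1}\|$.

Both codes have zeroth coordinate $1$, so $\Delta_0=1-t$ and $\mathbf c_{n+1}-\mathbf c_i=\Delta-\Delta_0\mathbf c_i$. Coordinate $s$ of this identity gives
$$4r\le|\Delta_s|+\tfrac13|\Delta_0|\le\tfrac43\|\Delta\|,$$
and thus $\|\Delta\|\ge3r$. Next, $\|\mathbf c_{n+1}-\Delta\|=\|\mathbf c_{n+1}\|$ gives $\langle\mathbf c_{n+1},\Delta\rangle=\frac12\|\Delta\|^2$. By (2),
$$\langle\mathbf q_n,\Delta\rangle\ge\|\Delta\|\big(\tfrac12\|\Delta\|-r\big)\ge\tfrac32r^2 .$$
Dividing by $\|\mathbf c_{n+1}\|\le4/3$ completes the proof. ∎

## 4 Main Result: Two Layers and One Normalization

By Lemma 1, it suffices to use $\mathrm{LN}(\mathbf c_i)$ as the key and $\mathbf q_n$ as the query. One head supplies both.

> **Theorem 2.** Let $S\ge1$, $1\le k\le T$ and $0<\varepsilon\le1$. There is a transformer with two layers, one head per layer, one MLP sublayer between them and embedding dimension $4S+4$ with the following property. For every input $x_{0:T}$ and every $n\le T$ with $\mathcal I_n\ne\emptyset$, the second-layer attention and the prediction satisfy
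> $$\big\|\operatorname{att}^{(2)}_{n,\cdot}-\operatorname{Unif}(\mathcal I_n)\big\|_1\le\varepsilon,\qquad \big\|P_\theta(\cdot\mid x_{0:n})-\widehat\pi_k(\cdot\mid x_{0:n})\big\|_1\le\varepsilon .$$
> Every parameter is a binary fixed-point number with $\mathcal O(k+\log(T/\varepsilon))$ bits, where the implied constant is absolute.

**Remark 1 (Recovering Theorem 1).** Taking $\varepsilon=1/T$ gives the stated error and precision. Under the accounting of [1, App. I], the network has $7d^2+d(2T+2S+3)$ parameters with $d=4S+4\le6S+3$, fewer than either configuration in [1]. Adding unused coordinates gives dimension exactly $6S+3$.

*Proof sketch.* We describe the three steps here. The complete proof is in App. A.1.

**Layer One.** The head gives unnormalized weight $4^{-j}$ to lag $j$ for $1\le j\le k$, and a tiny weight $\delta$ to every other lag. Lag $0$ carries the positional value $e_0/\delta$, so it contributes $e_0$. Up to a small error, the head outputs $\mathbf c_i$ divided by the softmax denominator.

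**MLP.** Normalizing cancels the denominator and gives the key $\mathrm{LN}(\mathbf c_i)$.

**Layer Two.** For $n\ge k$ the denominator is a known constant, again up to a small error, so the query matrix can form $\mathbf q_n$ by (2). By Lemma 1, scaling up the scores makes the attention nearly uniform on $\mathcal I_n$. Averaging the tokens there gives $\widehat\pi_k$.

**Which non-linearities are used.** Every ReLU in the construction receives a non-negative input and acts as the identity. Apart from the softmax, the only non-linear operation is the normalization of the key.

**Note.** The weights in [1] increase with the lag, in agreement with attention maps observed there in trained models. Ours decrease. We make no claim that training finds this solution.

## 5 Conclusion

The two-layer, single-head representation theorem follows from the shift identity (2) and the gap in Lemma 1. Once the oldest symbol is the least significant digit, the circuit that decodes and erases it can be dropped. It would be interesting to know whether this smaller construction makes the training dynamics tractable for $k>1$.

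## Appendix A: Complete Construction

### A.1 Proof of Theorem 2

Let $N$ be the least power of two with $N\ge30T/\varepsilon$, and set
$$\beta=\frac N{r^2},\qquad \delta=\frac1{N^2\beta},\qquad \eta=6T\delta,\qquad Z=\sum_{j=1}^k4^{-j}\ge\frac14 .$$
A state consists of four blocks, $\mathbf y=(\mathbf y^1,\mathbf y^2,\mathbf y^3,\mathbf y^4)$, each in $\mathbb R^{S+1}$. The embedding is $\mathrm{Emb}(x)=(e_x,0,0,0)$. Let $\mathbf J=e_0\mathbf 1^\top$, so that $\mathbf Je_x=e_0$ for every symbol $x$. All parameters not specified below are zero. Fix an input and a time $n$ with $\mathcal I_n\ne\emptyset$, which forces $n\ge k$.

**Layer One.** Let $\rho_j$ be $\ln4^{-j}$ for $1\le j\le k$ and $\ln\delta$ for all other $j\ge0$, in each case rounded up to a multiple of $\delta/2$. Put $w_j=\exp(\rho_j)$. The rounding multiplies $w_j$ by a factor in $[1,1+\delta]$. Choose
$$\mathbf W_Q\mathbf y=(\mathbf J\mathbf y^1,0,0,0),\qquad \mathbf p^K_j=(\rho_je_0,0,0,0),$$
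$$\mathbf W_V\mathbf y=(0,\mathbf y^1,0,0),\qquad \mathbf p^V_0=(0,e_0/\delta,0,0).$$
The score at lag $j$ is $\rho_j$. Hence the state at position $i$ becomes $(e_{x_i},\tilde{\mathbf c}_i/Z_i,0,0)$, where
$$\tilde{\mathbf c}_i=\frac{w_0}{\delta}\,e_0+\sum_{j=0}^iw_je_{x_{i-j}},\qquad Z_i=\sum_{j=0}^iw_j .$$
The expression for $\tilde{\mathbf c}_i$ has at most $T+2\le3T$ coefficients. Each exceeds its counterpart in (1), namely $1$, $4^{-j}$ or $0$, by an amount in $[0,2\delta]$. Therefore
$$\|\tilde{\mathbf c}_i-\mathbf c_i\|\le\eta\quad(0\le i\le n),\qquad 0\le Z_n-Z\le\eta.\tag{3}$$

**MLP.** Choose $\mathbf W\mathbf y=(0,0,\mathbf y^2,0)$. Since $\tilde{\mathbf c}_i$ is non-negative and non-zero, the state becomes
$$\big(e_{x_i},\ \tilde{\mathbf c}_i/Z_i,\ \mathrm{LN}(\tilde{\mathbf c}_i),\ 0\big).$$

**Layer Two.** Choose
$$\mathbf W_Q\mathbf y=\tfrac\beta4\big(3\mathbf J\mathbf y^1+\mathbf y^1+Z\mathbf y^2,0,0,0\big),\qquad \mathbf W_K\mathbf y=(\mathbf y^3,0,0,0),\qquad \mathbf W_V\mathbf y=(0,0,0,\mathbf y^1),$$
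and let $\mathbf W_o$ read coordinates $1,\dots,S$ of the fourth block. Then
$$P_\theta(s\mid x_{0:n})=\sum_{i=0}^n\operatorname{att}^{(2)}_{n,i}\,\mathbb I(x_i=s).$$
By the triangle inequality, the second bound of the theorem follows from the first. The score of position $i$ is
$$\sigma_i=\beta\big\langle\tilde{\mathbf q}_n,\mathrm{LN}(\tilde{\mathbf c}_i)\big\rangle,\qquad \tilde{\mathbf q}_n=\tfrac14\big(3e_0+e_{x_n}+(Z/Z_n)\,\tilde{\mathbf c}_n\big).$$

**Error.** For any norm $|\cdot|$ and non-zero vectors $\mathbf u,\mathbf v$, adding and subtracting $\mathbf u/|\mathbf v|$ gives
$$\left|\frac{\mathbf u}{|\mathbf u|}-\frac{\mathbf v}{|\mathbf v|}\right|\le\frac{2\,|\mathbf u-\mathbf v|}{|\mathbf v|}.\tag{4}$$
By (3) and (4), $\|\mathrm{LN}(\tilde{\mathbf c}_i)-\mathrm{LN}(\mathbf c_i)\|\le2\eta$. By (2) and (3),
$$\|\tilde{\mathbf q}_n-\mathbf q_n\|=\frac{\|Z(\tilde{\mathbf c}_n-\mathbf c_n)-(Z_n-Z)\mathbf c_n\|}{4Z_n}\le\frac\eta4+\frac{4\eta}3\le2\eta .$$
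Consequently,
$$\big|\sigma_i-\beta\langle\mathbf q_n,\mathrm{LN}(\mathbf c_i)\rangle\big|\le\beta\big(2\eta+\tfrac43\cdot2\eta\big)\le5\beta\eta=\frac{30T}{N^2}\le\frac1N .$$

Put $g_i=\exp\big(\sigma_i-\beta\langle\mathbf q_n,\mathrm{LN}(\mathbf c_{n+1})\rangle\big)$, so that $\operatorname{att}^{(2)}_{n,\cdot}=\mathbf g/\|\mathbf g\|_1$. Since $\beta r^2=N$, Lemma 1 gives
$$|\ln g_i|\le1/N\quad(i\in\mathcal I_n),\qquad \ln g_i\le1/N-N\quad(i\notin\mathcal I_n).\tag{5}$$
In both cases $|g_i-\mathbb I(i\in\mathcal I_n)|\le2/N$. Now apply (4) in the $\ell_1$ norm to $\mathbf g$ and the indicator vector of $\mathcal I_n$:
$$\big\|\operatorname{att}^{(2)}_{n,\cdot}-\operatorname{Unif}(\mathcal I_n)\big\|_1\le\frac{4(T+1)}{N\,|\mathcal I_n|}\le\varepsilon .$$

**Precision.** The $\rho_j$ are multiples of $\delta/2$ in $[\ln\delta,0]$. Every other parameter is an integer in $[0,1/\delta]$. Since $\log_2(1/\delta)=3\log_2N+4k+4$ is an integer, each parameter is stored exactly in $\mathcal O(k+\log(T/\varepsilon))$ bits. ∎

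### A.2 Query–Key Normalization in Place of the MLP

The second configuration of [1] uses second-layer scores $\kappa\langle\mathrm{LN}(\mathbf W_K\mathbf y_i),\mathrm{LN}(\mathbf W_Q\mathbf y_n)\rangle$, with a scalar $\kappa$.

**Corollary 1.** *With these scores, Theorem 2 holds with no MLP and with embedding dimension $3S+3$.*

*Proof.* Delete the MLP and the third block, let the second-layer key matrix read $\mathbf y^2$, and take $\kappa=\beta$. The scores become $\sigma_i/\|\tilde{\mathbf q}_n\|$. We have $\sqrt{17}/4\le\|\mathbf q_n\|\le4/3$ and $2\eta\le1/(N\beta)<0.03$, so $1\le\|\tilde{\mathbf q}_n\|\le2$. Thus each $\ln g_i$ in (5) is divided by a common number in $[1,2]$. Since $\exp\big((1/N-N)/2\big)\le2/N$, the bound $|g_i-\mathbb I(i\in\mathcal I_n)|\le2/N$ still holds, and the proof ends as before. ∎
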